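# Noisy Activity Makes Directed Message Passing Approximately Complete on Every Connectome

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Deep Learning (TDL) is often motivated by graphs that message passing cannot tell apart. For brain networks, Semi-Simplicial Neural Networks (SSNs) were separated from Directed Graph Neural Networks (Dir-GNNs) using examples in which all neurons have the same activity. We ask how much of this gap survives noise. We assume that, given the past, neurons fire independently in each of $T$ time bins, with probabilities in $[\varepsilon,1-\varepsilon]$. We prove that for **every** digraph, the invariant output of a sufficiently deep Dir-GNN on a **single trial** can be decoded into the input digraph, up to relabelling and an expected fraction $Ce^{-c\varepsilon T}$ of its edges. The constants are absolute, so the number of bins needed does not depend on the size or the degrees of the network. For fixed $\varepsilon\le 1/4$, the rate is optimal up to the constant in the exponent. The guarantee extends, with additive errors, to directed simplices and to Betti numbers over every field. We also show that two bins and three layers give exact recovery with high probability when any two of the $n$ neurons differ in $\exp(C_\varepsilon\sqrt{\log n})$ presynaptic partners, and that this scale is optimal. The results concern expressivity, not training.

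## 1 Introduction

Message-passing Graph Neural Networks (GNNs) compress an attributed graph into a permutation-invariant vector. This compression loses exactly what the Weisfeiler–Leman (WL) test loses (Xu et al., 2019; Morris et al., 2019). The loss can be nearly total: with constant features, all regular graphs of a given size and degree have the same representation. TDL responds by passing messages on simplices and cells (Bodnar et al., 2021), although even these models can miss homology (Eitan et al., 2025).

*Brain networks* are a prominent test case, because the directed cliques and cavities formed by active neurons vary with the stimulus (Reimann et al., 2017). Lecha et al. (2026) introduced SSNs for this setting. Their input is a connectome together with a short binary activity vector for each neuron. They proved that SSNs compute topological invariants that Dir-GNNs (Rossi et al., 2023) cannot.

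Their separating examples have constant activity, whereas neural activity is noisy. Random features are known to make GNNs universal once they give the nodes distinct identifiers (Abboud et al., 2021). That requires at least $\log_2 n$ bits per node. A few time bins provide only a few bits, so a typical neuron shares its activity vector with a constant fraction of the network. It is therefore unclear how much structure message passing loses on such data. We show that it loses very little, whatever the connectome.

**Contribution.** All results use the noise model of Section 2. Related work is discussed in Appendix B.

***C1.*** We give a polynomial-time decoder that turns the directed WL data of one noisy trial into an approximate copy of the connectome. For every digraph, the expected fraction of wrong edges is at most $Ce^{-c\varepsilon T}$ (Theorem 1). For fixed $\varepsilon\le1/4$ and small $\delta$, error $\delta$ requires and is achieved by $\Theta(\log(1/\delta))$ bins (Theorem 2). We know of no earlier reconstruction guarantee that covers all graphs with a single draw of boundedly many bits per node.

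***C2.*** We find the neighbourhood separation that guarantees exact recovery. If any two neurons differ in $\exp(C_\varepsilon\sqrt{\log n})$ presynaptic partners, two bins and three layers suffice with high probability. With a smaller constant in the exponent, any fixed number of bins can fail at every depth (Theorem 3).

***C3.*** We deduce additive approximations of the Betti numbers of functional complexes. We also show that every stimulus classifier that is stable under small changes of the connectome is matched by a Dir-GNN, up to an error exponentially small in $\varepsilon T$ (Section 4).

## 2 Preliminaries

**Connectomes.** A connectome is a loopless digraph $G=(V,E)$ with $n$ vertices. Reciprocal edges are allowed. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighbours of $v$, and set
$$\deg v=|N^+(v)|+|N^-(v)|,\qquad M_k=\sum_{v}(\deg v)^k .$$
Thus $M_1=2|E|$. Logarithms are natural unless a base is shown.

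**Dynamical Activity Complexes.** An activity is a map $B:V\to\{0,1\}^T$ with coordinates $B_1,\dots,B_T$. A directed $k$-simplex is a tuple $(v_0,\dots,v_k)$ with $(v_i,v_j)\in E$ for all $i<j$. Let $\mathcal K_k(G)$ be the set of these simplices. The Dynamical Activity Complex (DAC) of Lecha et al. (2026) marks a simplex as active in bin $t$ when all its vertices fire in that bin. The active simplices form the *functional complex* $\mathcal K^t$.

**Noisy Activity.** Let $0<\varepsilon\le1/2$. A random activity is *$\varepsilon$-noisy* if it is adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_{t-1}$, the bits $B_t(v)$ are independent with means in $[\varepsilon,1-\varepsilon]$.

The means may depend arbitrarily on the connectome, the stimulus, hidden common inputs and earlier spikes. For example, any response, however correlated, becomes $\varepsilon$-noisy when each recorded bit is flipped independently with probability $\varepsilon$.

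**The Directed WL Test.** Dir-WL starts from the colouring $B$. Each round appends to the colour of $v$ the multisets of colours on $N^+(v)$ and on $N^-(v)$. The multiset of all colours is the *histogram*. The colour classes stabilize in fewer than $n$ rounds, and we call the stable classes *cells*.

A partition is *equitable* if any two vertices in one part have the same numbers of out-neighbours and of in-neighbours in every part. The cells form the coarsest equitable partition on whose parts $B$ is constant.

For cells $X,Z$, possibly equal, a nonempty set $E\cap(X\times Z)$ is a *block*. Its *density*, which is also the density of each of its edges, is $|E\cap(X\times Z)|/(|X||Z|)$. The *quotient* lists the size and activity of each cell and the density of each block. The histogram after $n$ rounds determines the quotient.

**Networks.** Fix $n$ and $T$. The functions computed by $L$-layer Dir-GNNs with sum aggregation, sum readout and a multilayer perceptron head are exactly the functions of the histogram after $L$ rounds (Xu et al., 2019; Morris et al., 2019; Rossi et al., 2023). SSNs contain Dir-GNNs (Lecha et al., 2026, Proposition 1), so our positive results also apply to SSNs.

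## 3 Approximate Completeness of Directed Message Passing

An invariant representation is *complete* if it determines its input up to isomorphism. This section establishes ***C1*** and ***C2***, beginning with an approximate form of completeness that needs no assumption on the graph.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For each $\varepsilon$ and $T$, there is a polynomial-time decoder that receives only the quotient of $(G,B)$ and outputs a digraph with activity $(\hat G,\hat B)$. For every connectome $G$ and every $\varepsilon$-noisy activity $B$, the vertices of $G$ and $\hat G$ can be identified, preserving activity, so that*
$$|\mathcal K_k(G)\,\triangle\,\mathcal K_k(\hat G)|\le 4^k\,\eta\,M_k\quad\text{for all }k\ge1,$$
*where the random variable $\eta\ge 0$ satisfies $\mathbb E\,\eta\le Ce^{-c\varepsilon T}$. In particular, $|E\triangle\hat E|\le8\eta|E|$.*

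The decoder knows neither $G$ nor the law of $B$. The theorem does not say that neurons receive distinct colours. If $G$ contains many copies of a small circuit, many of them necessarily have identical activity. Such repetitions can be nested through arbitrarily many scales.

The proof shows that nested repetition accounts for almost all the remaining ambiguity. Most edges of density $\rho$ lie in a connected unit that occupies exactly a $\rho$-fraction of every cell it meets. A unit occupying twice that fraction would contain two parallel walks with matching activity and substantially different neighbourhoods, which is unlikely. The units are nested, so the decoder can imitate them with nested subintervals of $[0,1)$.

### 3.1 Optimality and exact recovery

**Number of Bins.** The error cannot decay faster than exponentially, even on large connectomes of bounded degree.

**Theorem 2.** *Let $\varepsilon\le1/4$ and let $n$ be a positive multiple of $6$. For every decoder from Dir-WL histograms to $n$-vertex digraphs, there are a connectome with $n$ vertices and $n$ edges and an $\varepsilon$-noisy activity for which*
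$$\mathbb E\,|E\triangle\hat E|\ge 3^{-6T}|E|/12,$$
*even under the best identification of vertices.*

**Two Bins.** The experiments of Lecha et al. (2026) mainly use $T=2$, where the constants in Theorem 1 are too weak to be informative. Our next result covers this case under a hypothesis on the *separation*
$$\operatorname{sep}(G)=\min_{x\ne y}|N^-(x)\triangle N^-(y)|.$$

**Theorem 3.**

*(i) For every $\varepsilon$ there is $C_\varepsilon$ such that the following holds. Suppose that $n,T\ge2$, that $B$ is $\varepsilon$-noisy, and that $\operatorname{sep}(G)\ge\exp(C_\varepsilon\sqrt{\log n})$. Then, with probability at least $1-1/n$, the histogram after three rounds determines $(G,B)$ up to isomorphism.*

*(ii) For every $T$ there are $c_T>0$ and arbitrarily large connectomes with $\operatorname{sep}(G)\ge\exp(c_T\sqrt{\log n})$ for which this fails. Under independent fair activity bits, with probability tending to $1$, some non-isomorphic input has the same histogram after every number of rounds.*

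Part (i) includes Paley tournaments, on which Dir-WL makes no progress without noise. The proofs are in Appendices C–F.

## 4 Consequences for Brain Dynamics

We now derive ***C3***. For fixed $n$ and $T$, any isomorphism invariant evaluated on the decoded pair $(\hat G,\hat B)$ is a function of the histogram. It is therefore the output of a Dir-GNN.

**Topological Invariants.** Betti numbers count the cavities studied in neurotopology. They are not among the invariants that Lecha et al. (2026) show SSNs to recover.

**Corollary 1.** *In the setting of Theorem 1, for all $k\ge0$, all bins $t$ and all coefficient fields simultaneously,*
$$|\beta_k(\mathcal K^t)-\beta_k(\hat{\mathcal K}^t)|\le 2\cdot4^{k+1}\eta\,M_{k+1}.$$
*If all degrees are at most $\Delta$, a Dir-GNN estimates these Betti numbers and the Euler characteristic of $\mathcal K^t$ with expected error $O_\Delta(e^{-c\varepsilon T}n)$.*

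*Proof.* The two complexes have the same vertices. Build each from their intersection by adding one simplex at a time. Only $k$- and $(k+1)$-simplices change $\beta_k$, each by at most one. Apply Theorem 1 and $M_j\le M_{j+1}$ for $j\ge1$. The decoder never increases degrees (Appendix D.4), so in the second statement both complexes have dimension at most $\Delta$. ∎

**Stimulus Decoding.** Let $f$ be any isomorphism-invariant classifier of $n$-vertex DACs, such as an SSN or a topological feature pipeline. Call an input *$\delta$-stable* if inserting or deleting at most $\delta|E|$ edges in total cannot change its class.

**Corollary 2.** *For every $f$, $\varepsilon$ and $T$ there is a Dir-GNN $g$ such that, for every $n$-vertex connectome, every $\varepsilon$-noisy activity and every $\delta>0$,*
$$\Pr[g\ne f]\le\Pr[\text{the input is not }\delta\text{-stable}]+8Ce^{-c\varepsilon T}/\delta .$$

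*Proof.* Take $g=f(\hat G,\hat B)$. On a $\delta$-stable input, $g=f$ unless $8\eta>\delta$. Apply Markov's inequality. ∎

**Discussion.** The worst-case separations between SSNs and Dir-GNNs remain valid. For large $\varepsilon T$, however, they cannot explain a substantial accuracy gap on stable inputs. Such a gap must come from depth, width, the choice of aggregator, optimization or sample size.

## 5 Conclusion

On noisy activity, directed message passing retains all but an expected fraction $Ce^{-c\varepsilon T}$ of the edges of any connectome, uniformly in its size and degrees. When presynaptic neighbourhoods are sufficiently different, two bins let it retain the entire DAC with high probability. The remaining theoretical question for higher-order models on such data is how much more efficiently they use this information.

## A Limitations & Future Directions

Theorem 1 uses up to $n$ rounds, and our proof gives only $c=1/20000$. The decoder is efficient, but we claim no bound on the size of a network implementing it and no training guarantee. The error in dimension $k$ is measured against $M_k$, so it is a relative error only when the number of $k$-simplices is comparable to $M_k$. We do not assert that the experimental data of Lecha et al. (2026) satisfy our hypotheses.

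Two natural questions remain. Does Theorem 1 hold with $O(\log n)$ rounds? With $T=2$, does the error tend to zero as the average degree grows, without a separation hypothesis?

## B Related Works

**Random Node Features.** Abboud et al. (2021) prove universality using features that individualize the nodes. Sato et al. (2021) use random features to approximate particular optimization problems on bounded-degree graphs. Gonon et al. (2026) study approximation rates. Nerem et al. (2026) study the dependence on the numbers of random bits and independent evaluations, including lower bounds for small palettes. Theorem 1 concerns one evaluation with a bounded palette, where individualization can be impossible.

**Colour Refinement.** Colour refinement identifies almost all graphs (Babai et al., 1980). The graphs it identifies are characterized by Kiefer et al. (2015) and Arvind et al. (2017). Gaudio et al. (2022) and Anastos et al. (2024) analyse it after randomly perturbing the edges, whereas our edges stay fixed. Like Anastos et al., we reveal randomness in stages and use Littlewood–Offord estimates (Erdős, 1945).

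Newman and Sohler (2013) show that local statistics determine hyperfinite bounded-degree graphs up to few edits. Theorem 1 needs neither restriction, but uses unbounded depth. Vertex colourings that destroy automorphisms are studied by Lehner (2013) and Babai (2021).

**Techniques.** Lemma 4 is a Peierls-type counting argument. The Fourier step in Appendix F follows the method of Halász (1977). The example there was suggested by the large twin-free graphs of small rank of Kotlov and Lovász (1996).

## C Anticoncentration for Noisy Activity

Call $\chi\in\{0,\pm1\}^V$ *balanced* if it sums to zero on each activity class $B^{-1}(b)$. If $x$ and $y$ have the same colour after one round, then $B(x)=B(y)$ and both vectors $\mathbf 1_{N^\pm(x)}-\mathbf 1_{N^\pm(y)}$ are balanced.

A bit $b$ with mean $p\in[\varepsilon,1-\varepsilon]$ satisfies $|\mathbb Ee^{2\pi iub}|^2=1-4p(1-p)\sin^2\pi u$. Also, $\sin\pi u\ge2u$ on $[0,1/2]$. Hence
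$$|\mathbb Ee^{2\pi iub}|\le e^{-\varepsilon\sin^2\pi u},\qquad\int_0^1e^{-s\sin^2\pi u}\,du\le s^{-1/2}\quad(s>0).\tag{1}$$

**Lemma 1.**

*(a) If a fixed set of $j$ vertex pairs forms a forest, an $\varepsilon$-noisy activity agrees on all these pairs with probability at most $e^{-\varepsilon Tj}$.*

*(b) A signed sum of $m\ge1$ independent bits with means in $[\varepsilon,1-\varepsilon]$ takes any given value with probability at most $m^{-\varepsilon/2}$.*

*Proof.* For (a), reveal the bits of each bin from the roots outwards. Each child agrees with its parent with conditional probability at most $1-\varepsilon$.

For (b), Fourier inversion, (1) and Jensen's inequality bound the probability by
$$\int_0^1e^{-\varepsilon m\sin^2\pi u}du\le\Big(\int_0^1e^{-m\sin^2\pi u}du\Big)^{\varepsilon}\le m^{-\varepsilon/2}.\qquad∎$$

**Lemma 2.** *Let $r\ge10^4$ be an integer, and let $B$ be $\varepsilon$-noisy with $\varepsilon T\ge4000\log r$. Fix $\chi_1,\dots,\chi_m\in\{0,\pm1\}^V$ and sets*
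$$F_j\subseteq\operatorname{supp}\chi_j\setminus\bigcup_{i<j}\operatorname{supp}\chi_i,\qquad f_j=|F_j|\ge r^6.$$
*Then all $\chi_j$ are balanced with probability at most $\prod_jf_j^{-r^2}$.*

*Proof.* Put $h=1000\log r$. Split the bins into a first and a second half, each with at least $h/\varepsilon$ bins. A *history* is an activity pattern on the first half.

Call $j$ *clumped* if some $a_j=\lceil f_j/(2r^2)\rceil$ vertices of $F_j$ share a history. The sets $F_j$ are disjoint. By Lemma 1(a), all indices of a given set $J$ are clumped with probability at most
$$\prod_{j\in J}\binom{f_j}{a_j}e^{-h(a_j-1)}\le\prod_{j\in J}\big(2er^2e^{-h/2}\big)^{a_j}\le\prod_{j\in J}e^{-a_j}\le\prod_{j\in J}f_j^{-2r^2}.$$
The last step uses $f_j/\log f_j\ge4r^4$.

Condition on the first half. If $j$ is not clumped, each history occurs on fewer than $f_j/(2r^2)$ vertices of $F_j$. Greedily form $r^2$ disjoint groups of histories, each covering between $f_j/(2r^2)$ and $f_j/r^2$ vertices of $F_j$. If $\chi_j$ is balanced, then for every group and every bin $t$ of the second half,
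$$\sum_{z\,:\,\text{the history of }z\text{ is in the group}}\chi_j(z)B_t(z)=0 .$$

In bin $t$, reveal the bits outside $\bigcup_jF_j$, and then those of $F_1,F_2,\dots$ in order. The equations of $j$ involve no later $F_i$, and they use disjoint subsets of $F_j$, each of size at least $\sqrt{f_j}$. By Lemma 1(b), they all hold with conditional probability at most $f_j^{-\varepsilon r^2/4}$.

Over the second half, each unclumped $j$ therefore contributes a factor at most $f_j^{-hr^2/4}\le f_j^{-2r^2}$. Summing over the possible sets of clumped indices gives $\prod_j2f_j^{-2r^2}\le\prod_jf_j^{-r^2}$. ∎

## D Approximate Completeness

We assume $E\neq\emptyset$, since otherwise the quotient determines the input. Give each ordered pair of vertices the weight
$$\omega(x,z)=\sum_{k=1}^{n}2^{-k}\,\frac{\min(\deg x,\deg z)^{k-1}}{M_k}.$$
This weight depends only on the two cells and is computable from the quotient. Charging each edge to its source shows that $\omega(E)\le1$.

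### D.1 Cores and tight edges

Fix an integer $r\ge1$. For $\rho>0$, the *core* $E_\rho$ is the largest set of edges of density at most $\rho$ in which every vertex $v$ has degree either $0$ or at least $(\deg v)/r$. It exists because this property is preserved by unions, and it grows with $\rho$.

To compute $E_\rho$, start from all edges of density at most $\rho$ and repeatedly delete the edges at all vertices whose degree is too small. Each round deletes whole blocks. Hence $E_\rho$ is a union of blocks, and the quotient determines which ones.

A *$\rho$-component* is the vertex set $A$ of a weakly connected component of $E_\rho$ with at least one edge. Its *type* is the set $\Gamma$ of cells it meets. The types are the connected components of the graph that the blocks of $E_\rho$ form on the cells.

If the block from $X$ to $Z$ lies in $E_\rho$, counting its edges inside $A$ gives
$$|A\cap X|/|X|=|A\cap Z|/|Z|.$$
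Thus $A$ occupies the same fraction $\lambda(A)$ of every cell of its type. We call this fraction its *share*. The component also contains a fraction $\lambda(A)$ of each block of $E_\rho$ within its type, and $\lambda(A)$ is at least the density of each such block. Call $A$ *wide* if $\lambda(A)\ge2\rho$.

An edge of density $\rho$ is *tight* if it lies in $E_\rho$ and its $\rho$-component has share exactly $\rho$. Otherwise it is *loose*. Let
$$\Phi=\omega(\text{loose edges}).$$

An edge of density $\rho$ is *peeled* if it is not in $E_\rho$. Finally, regard each block as a bipartite graph between its sources and its targets, and call its connected components *pieces*.

**Lemma 3.** *The peeled edges have weight at most $1/r$. An edge of density $\rho$ is tight if it is not peeled, its $\rho$-component is not wide, and its piece is complete bipartite.*

*Proof.* Process the densities in decreasing order, starting from the core $E$. To reach the next core, delete the edges of the current density. Then repeatedly choose a vertex $v$ of positive degree below $(\deg v)/r$, delete its remaining edges, and charge them to $v$.

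Every peeled edge is charged, and each vertex is chosen at most once in the whole process. So the sum of $\min(\deg x,\deg z)^{k-1}$ over peeled edges is at most $M_k/r$. This proves the first claim.

For the second, let $A$ be the component and $Z$ the target cell. The part of the block inside $A$ is a union of pieces, each with at least $\rho|Z|$ targets. Since $|A\cap Z|<2\rho|Z|$, there is only one piece. It is complete, so $|A\cap Z|=\rho|Z|$. ∎

### D.2 Wide components are unlikely

**Lemma 4.** *Let $r\ge10^4$ and $\varepsilon T\ge4000\log r$. For every vertex $v$, the probability that $v$ lies in a wide $\rho$-component for some $\rho$ is at most $1/r$.*

*Proof.* Walks may traverse edges in either direction. Give a vertex $x$ the *cost* $\log\max(\deg x,r^{12})$. The cost of a walk is the sum of the costs of its vertices, with multiplicity.

For walks $\mathbf x=(x_i)$ and $\mathbf y=(y_i)$ of equal length, let $\mathcal A(\mathbf x,\mathbf y)$ be the event that, for all $i$, the vertices $x_i$ and $y_i$ have the same colour after one round. We show that a wide component forces one of a small family of unlikely events of this form.

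*Step 1: counting walks.* Fix a starting vertex. Each vertex $x$ has at most $\deg x$ continuations, so the sum of $e^{-2\,\mathrm{cost}}$ over walks with $j$ vertices is at most $r^{-12j}$. The sum over all walks is at most $1$. Hence at most $e^{2m}$ walks have cost at most $m$.

Let $\mathcal W_m$ consist of the pairs $(\mathbf x,\mathbf y)$ of walks of equal length, each of cost at most $m$, such that $x_0=v$ and $y_0$ is reachable from $v$ at cost at most $m$. This family does not depend on $B$, and $|\mathcal W_m|\le e^{6m}$.

*Step 2: finding parallel walks.* Fix an outcome in which $v$ lies in a wide $\rho$-component $A$. Let $H$ be the graph formed by $E_\rho$ on $A$. In a breadth-first tree of $H$ rooted at $v$, choose a path $\mathbf x$ from the root with the largest cost $W$. This path is a geodesic of $H$, and every vertex of $A$ is reachable from $v$ at cost at most $W$. Write $X_i$ for the cell of $x_i$ and $d_i=\deg x_i$.

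Using auxiliary randomness, choose $y_0$ uniformly from $A\cap X_0$. Choose $y_{i+1}$ uniformly among the neighbours of $y_i$ along the block, and in the direction, used by the step from $x_i$ to $x_{i+1}$. These blocks are biregular inside $A$, so $y_i$ is uniform on $A\cap X_i$. Every such pair of walks lies in $\mathcal W_{\lceil W\rceil}$, and its event $\mathcal A(\mathbf x,\mathbf y)$ occurs.

Let $N_i$ be the larger of the out- and in-neighbourhoods of $x_i$ in $H$. By the definition of the core, $|N_i|\ge d_i/(2r)$. With the corresponding sign, and with neighbourhoods in $G$, put
$$\chi_i=\mathbf 1_{N^\pm(x_i)}-\mathbf 1_{N^\pm(y_i)},\qquad F_i=\{z\in N_i:\chi_i(z)=1\}.$$

A vertex $z\in N_i$ has at most $\rho|X_i|$ neighbours in $X_i$ in the relevant direction, while $|A\cap X_i|\ge2\rho|X_i|$. So $z\in F_i$ with probability at least $1/2$. By Markov's inequality, $|F_i|\ge d_i/(8r)$ with probability at least $1/3$.

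Fix $\mathbf y$ for which the indices satisfying this bound have total cost at least $W/3$. Keep their most costly residue class modulo $3$, and call it $I$. Its cost is at least $W/9$. Since $\mathbf x$ is a geodesic, the sets $F_i$ with $i\in I$ are disjoint. They are nonempty, so $x_i\ne y_i$ for $i\in I$.

*Step 3: the event is unlikely.* Now regard the walks, vectors and sets just found as fixed objects. We claim that
$$\Pr[\mathcal A(\mathbf x,\mathbf y)]\le e^{-7W}.\tag{2}$$

Suppose first that the indices $i\in I$ with $d_i\le r^{12}$ have total cost at least $W/18$. There are at least $W/(216\log r)$ of them. Their vertices $x_i$ are distinct, so the pairs $\{x_i,y_i\}$ contain a forest with at least $W/(432\log r)$ edges. Lemma 1(a) gives (2).

Otherwise, the indices $i\in I$ with $d_i>r^{12}$ have total cost at least $W/18$. Scan them in increasing order of $d_i$. Select $i$ if at least $d_i/(16r)$ vertices of $F_i$ lie outside the supports of the previously selected vectors.

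If $j$ is rejected, those supports cover at least $d_j/(16r)$ vertices of $F_j$. Since $(\log d)/d$ is decreasing in this range,
$$\log d_j\le16r\sum_{i\text{ selected before }j}|F_j\cap\operatorname{supp}\chi_i|\,\frac{\log d_i}{d_i}.$$
Sum over the rejected $j$, using disjointness of the $F_j$ and $|\operatorname{supp}\chi_i|\le2d_i$. The rejected cost is at most $32r$ times the selected cost. Therefore
$$\sum_{i\text{ selected}}\log d_i\ge\frac{W}{594r}.$$

Each selected vector has at least $d_i/(16r)\ge\sqrt{d_i}\ge r^6$ support vertices outside all earlier selected supports. Lemma 2 bounds the probability by
$$\prod_{i\text{ selected}} d_i^{-r^2/2}\le e^{-rW/1188}\le e^{-7W}.$$
This proves (2).

*Step 4: the union bound.* We have $W\ge12\log r$. So if $v$ lies in a wide component, then for some integer $m\ge12\log r$, an event of probability at most $e^{-7(m-1)}$ indexed by $\mathcal W_m$ occurs. The total probability is at most
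$$\sum_{m\ge12\log r}e^{6m-7(m-1)}\le2e^7r^{-12}\le1/r.\qquad∎$$

### D.3 Most edges are tight

**Lemma 5.** *If $r\ge10^4$ and $\varepsilon T\ge10^4\log r$, then $\mathbb E\,\Phi\le5/r$.*

*Proof.* Call an edge of density $\rho$ *exceptional* if it is peeled or its $\rho$-component is wide. By Lemmas 3 and 4, exceptional edges have expected weight at most $2/r$. By Lemma 3, it remains to bound the weight of the edges whose pieces are not complete.

Run Dir-WL using only the first half of the bins, and call the resulting objects *early*. The final cells refine the early cells. Each half has at least $h/\varepsilon$ bins, where $h=4000\log r$. Hence the early exceptional edges also have expected weight at most $2/r$.

Every other edge lies in an early piece, with sources $X'$ and targets $Z'$, that has more than $|X'||Z'|/2$ edges. Indeed, if $Z$ is its early target cell and $\rho$ its early density, each source has $\rho|Z|$ targets, while $|Z'|<2\rho|Z|$.

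Condition on the first half and fix such a piece. By symmetry, assume $|Z'|\le|X'|$. Let $(x,z)$ be an edge of the piece, with final cells $X_1\ni x$ and $Z_1\ni z$. The final piece of this edge is contained in $(X_1\cap X')\times(Z_1\cap Z')$.

If $x$ points to all of $Z_1\cap Z'$, then by equitability so does every vertex of $X_1\cap X'$, and the final piece is complete. Otherwise, some $z'\in Z_1\cap Z'$ satisfies $x\in N^-(z)\setminus N^-(z')$. So the number of edges of the early piece whose final piece is incomplete is at most
$$\sum_{z,z'\in Z'}m(z,z')\,\mathbf 1[z,z'\text{ share a final cell}],\qquad m(z,z')=|N^-(z)\setminus N^-(z')|.$$

For $m=m(z,z')\ge1$, apply Lemma 1 to the second half. The indicator has conditional expectation at most
$$\min(e^{-h},m^{-h/2})\le e^{-h/2}m^{-h/4}\le\frac1{2rm}.$$
The expected sum is thus at most $|Z'|^2/(2r)$, which is at most a $1/r$ fraction of the edges of the piece. Weights are constant on each early piece, so all such pieces contribute at most $1/r$ in total. Adding the three contributions gives $5/r$. ∎

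### D.4 The decoder

A *level* is a pair $\nu=(\rho,\Gamma)$, where $\Gamma$ is a type for $E_\rho$ containing a block of $E_\rho$ of density exactly $\rho$. These blocks *belong* to $\nu$. Every block that is not peeled belongs to exactly one level.

Say that $(\rho,\Gamma)$ is *above* $(\rho',\Gamma')$ if $\rho>\rho'$ and $\Gamma\supseteq\Gamma'$. Since cores are nested, any two distinct levels sharing a cell are comparable. The levels therefore form a forest.

Fix an integer $\Lambda\ge2$. A set $S$ of levels is *compatible* if every $\nu=(\rho,\Gamma)\in S$ satisfies two conditions.

1. The number $\rho|X|$ is an integer for all $X\in\Gamma$, and no block belonging to $\nu$ goes from a cell to itself.
2. The ratio $\rho^+/\rho$ is an integer or is at least $\Lambda$. Here $\rho^+$ is the density of the nearest level of $S$ above $\nu$, called its *parent*. If there is no parent, set $\rho^+=1$.

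**Construction.** The decoder first finds a compatible set $S$ that maximizes the weight of the blocks belonging to its levels. Dynamic programming on the forest does this in polynomial time, using the nearest chosen ancestor as the state.

It then processes $S$ from the top down. At $(\rho,\Gamma)$, it takes the parent's partition of $[0,1)$ into intervals, or the single interval $[0,1)$ if there is no parent. It cuts each interval, from the left, into as many *slots* of length $\rho$ as fit and at most one *leftover*.

Represent the vertices of each cell $X$ by consecutive intervals of length $1/|X|$, and give them the activity of $X$. By condition 1, every slot and leftover is a union of vertices in each cell of $\Gamma$. For every block belonging to the level and every slot, the decoder joins all sources in the slot to all targets in the slot.

This defines a loopless digraph $\hat G$. In no block does a vertex have larger degree than the quotient prescribes.

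**Lemma 6.** *Under a suitable cell-preserving identification of vertices,*
$$\omega(E\triangle\hat E)\le(\Lambda+3)\Phi+6/\Lambda .$$

*Proof.* For a level $\nu=(\rho,\Gamma)$, call a $\rho$-component of type $\Gamma$ *exact* if its share is $\rho$. The other components of this type have share greater than $\rho$. Let $\alpha(\nu)$ be their total share. In each block belonging to $\nu$, the fraction of loose edges is $\alpha(\nu)$.

*Step 1: little weight is omitted.* We claim that
$$S^*=\{\nu:\alpha(\nu)\le1/(\Lambda+1)\}$$
is compatible. Each of its levels has an exact component. Inside this component, every block belonging to the level is complete bipartite. Since $G$ is loopless, condition 1 follows.

Suppose $\rho^+/\rho$ is not an integer. Then every exact component of the parent $\nu^+$ contains a non-exact component of $\nu$. If there is no parent, use $V$ as its single exact component, with $\alpha(\nu^+)=0$. Thus
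$$\alpha(\nu)\ge\rho\,\frac{1-\alpha(\nu^+)}{\rho^+},$$
which gives $\rho^+/\rho\ge\Lambda$. This proves the claim.

In every block not belonging to a level of $S^*$, at least a fraction $1/(\Lambda+1)$ of the edges is loose. By optimality of $S$, the blocks omitted by the decoder have weight at most $(\Lambda+1)\Phi$.

*Step 2: leftovers are short.* Each interval produces at most one leftover, and densities drop by a factor of at least $2$ from parent to child. So a chosen level of density $\rho$ has at most $1+2/\rho\le3/\rho$ intervals.

If $\rho^+/\rho\ge\Lambda$, its leftovers have total length at most $3\rho/\rho^+\le3/\Lambda$. If the ratio is an integer, the parent's slots (or the initial interval) are cut exactly, so the total leftover length does not increase. By induction, it is always at most $3/\Lambda$.

*Step 3: matching components to slots.* Process $S$ from the top down. At $\nu=(\rho,\Gamma)$, we maintain two partitions of the union of the cells in $\Gamma$. In $G$, the parts are unions of $\rho$-components. In $\hat G$, they are unions of intervals. The parts are paired, and paired parts have equal shares.

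At a level without a parent, start with one part on each side. At any other level, restrict the parent's partitions to the cells of $\Gamma$. The stated properties persist because components and intervals are nested.

Within each pair of parts, match as many exact components of $\nu$ to slots of $\nu$ as possible. Make each matched couple a new pair of parts, and keep the remainder as one pair.

In a remaining pair, either the first part has no exact component or the second has no slot. Hence the total unmatched share at $\nu$ is at most $\alpha(\nu)+3/\Lambda$. In particular, losses at higher levels do not accumulate.

The levels containing a given cell form a chain, so its paired partitions are successively refined. Identify the vertices of each cell by any bijection respecting its last pair of partitions, or arbitrarily if it lies in no chosen level. Every matched component is then mapped onto its slot.

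A block belonging to $\nu$ is complete bipartite on both sides of each matched couple. Its contribution to $E\triangle\hat E$ is therefore at most $2(\alpha(\nu)+3/\Lambda)$ times its size. These contributions have total weight at most $2\Phi+6/\Lambda$. Adding Step 1 proves the lemma. ∎

**Proof of Theorem 1.** Take $r=\lfloor e^{\varepsilon T/10^4}\rfloor$ and $\Lambda=\lceil\sqrt r\rceil+1$. Set $\eta=\omega(E\triangle\hat E)$ under the identification of Lemma 6.

If $r\ge10^4$, Lemmas 5 and 6 give
$$\mathbb E\,\eta\le5(\Lambda+3)/r+6/\Lambda=O(r^{-1/2}).$$
For smaller $r$, use $\eta\le2$. Thus $\mathbb E\,\eta\le Ce^{-\varepsilon T/20000}$ for an absolute constant $C$.

A simplex present in only one of the two digraphs contains an edge of $E\triangle\hat E$. In either digraph, an edge $(x,z)$ lies in at most $\binom{k+1}2\min(\deg x,\deg z)^{k-1}$ directed $k$-simplices, where degrees are taken in $G$. For $k\le n$, this gives
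$$|\mathcal K_k(G)\triangle\mathcal K_k(\hat G)|\le\binom{k+1}2\,2^kM_k\,\eta\le4^k\eta M_k .$$
There are no simplices for larger $k$. ∎

## E Optimality of the Rate

**Proof of Theorem 2.** Build $G$ from $n/6$ disjoint gadgets. Each is either a directed hexagon ($\tau=-1$) or two directed $3$-cycles ($\tau=+1$). Give each of the $6T$ activity bits of a gadget a hidden mean $s_i\in\{\varepsilon,3\varepsilon\}$, and draw the bits independently given these means.

Put $\gamma(\varepsilon)=1$ and $\gamma(3\varepsilon)=-1/3$. Under each of two priors $P_\pm$, the gadgets are independent, and $(\tau,s)$ has density $1\pm\tau\prod_i\gamma(s_i)$ with respect to the uniform distribution. Conditional on $G$, the activity is $\varepsilon$-noisy, with the means included in $\mathcal F_0$.

For uniform $s_i$, we have $\mathbb E[\gamma(s_i)s_i]=0$ and $\mathbb E[\gamma(s_i)(1-s_i)]=1/3$. Hence the joint law of the type and the activity pattern $b$ of a gadget is
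$$P_\pm(\tau,b)=\tfrac12u(b)\pm\tfrac\tau2\,3^{-6T}\,\mathbf 1[b=0],$$
where $u$ is the law of independent bits of mean $2\varepsilon$.

A silent gadget has the same Dir-WL colours for both types. So the histogram has the same law under $P_+$ and $P_-$. However, the expected numbers of weak components differ by $3^{-6T}n/6$.

Under one of the priors, the number of components of $\hat G$ therefore has expected error at least $3^{-6T}n/12$. The same holds conditionally on some fixed $G$. One edge edit changes the number of components by at most one, and $|E|=n$. ∎

## F Exact Recovery with Two Bins

**Proof of Theorem 3(i).** Let $d=\operatorname{sep}(G)$ and $m=\lfloor d^{1/10}\rfloor$. By increasing $C_\varepsilon$, we may assume that $m$ is large in terms of $\varepsilon$. Put $a_w=\mathbf 1_{N^-(w)}$ and $\kappa(w)=a_w\cdot B_1$. Both $\kappa(w)$ and $B_2(w)$ are determined by the colour of $w$ after one round.

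Fix $x\ne y$ and a set $W\subseteq N^-(x)\triangle N^-(y)$ of size $m$. If $x$ and $y$ have the same colour after two rounds, then
$$\sum_{w\in V:\ \kappa(w)=j}\big(a_x(w)-a_y(w)\big)B_2(w)=0\quad\text{for every }j .$$
Suppose $\kappa$ takes at least $\sqrt m$ values on $W$. Given $\mathcal F_1$, these include at least $\sqrt m$ nontrivial equations on disjoint sets of bits. They all hold with probability at most $e^{-\varepsilon\sqrt m}$.

Otherwise, $\kappa$ is constant on some $U\subseteq W$ with $|U|\ge\sqrt m$. We bound the probability of this event.

Choose $m^8$ disjoint coordinate sets, on each of which the vectors $a_w$ with $w\in W$ are pairwise distinct. This can be done greedily: each set needs fewer than $m^2$ coordinates, and any two vectors differ in at least $m^{10}$.

Let $k=\lfloor\frac12\log_2m\rfloor-1$. Call a tuple $(w_0,\dots,w_k)\in W^{k+1}$ *robust* if its vectors are affinely independent on at least half of the chosen coordinate sets.

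An affine space of dimension $j$ contains at most $2^j$ binary vectors. So a uniform tuple from $U$ is dependent on a given coordinate set with probability at most $2^k/|U|\le1/2$. Hence $U$ contains a robust tuple.

Fix a robust tuple, and let $D$ be the matrix with rows $a_{w_i}-a_{w_0}$ for $1\le i\le k$. It has $p=\lceil m^8/2\rceil$ nonsingular $k\times k$ submatrices on disjoint sets of columns. By Fourier inversion and (1),
$$\Pr[DB_1=0]\le\int_{[0,1]^k}\prod_ze^{-\varepsilon\sin^2(\pi\,\xi\cdot D_z)}\,d\xi ,$$
where $D_z$ is the column of $z$.

Discard the columns outside these submatrices and apply Hölder's inequality to the $p$ groups. A nonsingular integer matrix preserves the uniform measure on the torus. So the integral is at most
$$\Big(\int_0^1e^{-\varepsilon p\sin^2\pi u}du\Big)^k\le(\varepsilon p)^{-k/2}\le m^{-3k}.$$

There are at most $m^{k+1}$ robust tuples. Thus $x$ and $y$ have the same colour after two rounds with probability at most
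$$e^{-\varepsilon\sqrt m}+m^{-k}\le e^{-\Omega(\log^2d)}.$$
This is at most $n^{-3}$ when $C_\varepsilon$ is large. By a union bound, all colours are distinct with probability at least $1-1/n$. The third round then lists every edge in terms of these distinct colours. ∎

**Proof of Theorem 3(ii).** Let $k$ be a large power of two. Label each $u\in\{0,1\}^k$ by $(j(u),u_1)$, where $j$ distributes the antipodal pairs equally among $\{1,\dots,k\}$. Each label class has size $\ell=2^{k-1}/k$.

A gadget consists of two copies of the cube. There is an edge from $u'$ in either copy to $u$ in the other exactly when $u_{j(u')}=u'_1$. Let $G$ consist of $2^{9k^22^T}$ disjoint gadgets.

All in-neighbourhoods are distinct unions of label classes. So all their symmetric differences have sizes divisible by $\ell$, and
$$\operatorname{sep}(G)\ge\ell\ge\exp(c_T\sqrt{\log n}).$$

Call a cube *even* if, for every activity pattern and every $j$, the pattern is equally frequent in the label classes $(j,0)$ and $(j,1)$, and also in the half-cubes $u_j=0$ and $u_j=1$.

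The antipodal map negates all $2k2^T$ differences of frequencies. Their vector therefore has the form $Y-Y'$, where $Y$ is the contribution of the half-cube $u_1=0$ and $Y'$ is an independent copy of $Y$. The vector $Y$ takes at most $2^{4k^22^T}$ values. By Cauchy–Schwarz, a cube is even with probability at least $2^{-4k^22^T}$. With probability tending to $1$, both cubes of some gadget are even.

In that gadget, the partition by cube and activity is equitable. Choose distinct $z,z'$ in one part. Their in-neighbourhoods differ, so equitability gives $x,x'$ in one part with
$$x\in N^-(z)\setminus N^-(z'),\qquad x'\in N^-(z')\setminus N^-(z).$$
Replace the edges $(x,z),(x',z')$ by $(x,z'),(x',z)$. Every vertex keeps its numbers of in- and out-neighbours in every part, so no Dir-WL colour changes.

In $G$, the vertices that receive an edge from $x$ but not from $x'$ form a nonempty subcube of codimension at most two. Choose $w\ne z$ in it. The replacement increases $|N^-(z)\triangle N^-(w)|$ by $2$. Since $\ell>2$, this number is no longer divisible by $\ell$. The new digraph is therefore not isomorphic to $G$. ∎
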